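# OPTIMAL CONTROL IN ARBITRARY BOUNDED DOMAINS: SUPERCONVERGENCE WITHOUT ELLIPTIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic elliptic Dirichlet problem with distributed control and constant control bounds is considered. The domain is any bounded open set in $\mathbb R^d$, $d\ge2$, and the leading coefficients are only bounded and measurable. The control is discretized by piecewise constants on arbitrary measurable cells of diameter at most $h$, and the state by a conforming Galerkin method. The projection of the discrete adjoint state is shown to approximate the optimal control in $L^2$ with error $O(h^2+\varepsilon_h)$, where $\varepsilon_h$ is the $L^2$-error of the Galerkin method for $L^2$-data. Second order follows whenever $\varepsilon_h=O(h^2)$, in particular for multiscale spaces, although the adjoint state need not have second derivatives. No condition on the active set is used. For a regularization parameter $\nu\le1$, the term $h^2$ carries the factor $\nu^{-3/2}$, and this exponent is optimal.

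**Key words.** Linear-quadratic optimal control, control constraints, post-processing, superconvergence, rough coefficients, nonsmooth domains, weak Harnack inequality.

**AMS subject classifications.** 49M25, 65N15, 65N30, 35J25

## 1. Introduction

We study approximations of the solution $\bar u$ of

$$\min_{u\in U_{\rm ad}}J(u),\qquad J(u):=\frac12\|Su-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2. \tag{1.1}$$

The state $y=Su\in H_0^1(\Omega)$ solves

$$Ly:=-\operatorname{div}(A\nabla y)+\beta\cdot\nabla y+\gamma y=u\quad\text{in }\Omega \tag{1.2}$$

in the weak sense, and

$$U_{\rm ad}:=\{u\in L^2(\Omega):\ a\le u\le b\ \text{ a.e.}\}.$$

The data are a bounded open set $\Omega\subset\mathbb R^d$, $d\geq 2$, a function $y_d\in L^2(\Omega)$, and real numbers $a<b$ and $\nu>0$. The matrix $A$ is bounded, measurable and uniformly elliptic. The lower order coefficients and $\operatorname{div}\beta$ are bounded and satisfy a coercivity condition, see (2.1).

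Piecewise constant controls converge with first order, as shown by Falk [9] and Geveci [10]. Hinze [12] avoids this limitation by leaving the control undiscretized. Meyer and Rösch [17] keep the piecewise constant controls and afterwards compute

$$\tilde u_h:=\Pi\Big(-\frac1\nu\bar p_h\Big),\qquad \Pi s:=\max(a,\min(b,s)), \tag{1.3}$$

from the discrete adjoint state $\bar p_h$. They obtain second order in convex plane domains. Our starting point is the theorem of Apel, Rösch and Winkler [2, Theorem 3.4], which gives

$$\|\bar u-\tilde u_h\|_{L^2(\Omega)}\le C(\nu)\,h^2\big(\|\bar u\|_{L^\infty(\Omega)}+\|y_d\|_{L^\infty(\Omega)}\big) \tag{1.4}$$

for nonconvex polygons, smooth coefficients and graded meshes. It assumes that the triangles on which $\bar u$ is not smooth have total area $O(h)$.

Later work covers three-dimensional domains (Apel and Winkler [3]), the maximum norm (Apel, Rösch and Sirch [1]), nonconforming and discontinuous methods [8, 15], and pointwise tracking [5]. These analyses rely on second derivatives of the adjoint state, possibly weighted or away from singular points, and on a similar hypothesis about the active set. For bounded measurable coefficients such derivatives do not exist. In that setting Chen, Zeng, Liu and Zhang [7, Theorem 4.1] combine piecewise constant controls with a multiscale state space and prove first order convergence; see also Brenner, Garay and Sung [6]. Estimates that are robust in $\nu$ have been studied for bang-bang problems by Wachsmuth [21].

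The purpose of this paper is to show that the superconvergence of (1.3) does not depend on elliptic regularity. Let the control cells be any measurable sets of diameter at most $h$, and let $S_h$ be any conforming Galerkin approximation of $S$. For $0<\nu\le1$ we prove

$$\|\bar u-\tilde u_h\|_{L^2(\Omega)}\le c\Big(\frac{h^2}{\nu^{3/2}}+\frac{\|S-S_h\|_{L^2\to L^2}}{\nu}\Big)\big(\|\bar u\|_{L^2(\Omega)}+\|y_d\|_{L^2(\Omega)}\big). \tag{1.5}$$

Nothing is required of the boundary of $\Omega$, the continuity of $A$, the shape of the cells, or the active set. The estimate contains (1.4). For problem (1.1) and the multiscale spaces of [7], it gives second order where first order was known. The exponent $3/2$ cannot be reduced even for the Laplacian on a square. To our knowledge, (1.5) is the first second order estimate for post-processed piecewise constant controls with merely measurable coefficients.

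The main step is a quadrature estimate for the kinks of $\Pi$, Lemma 4.3. We write the adjoint state as a difference of two supersolutions and bound the local quadrature error by the residual of their minimum. These residuals are nonnegative and can therefore be summed over all cells. The tools are classical: Kato's inequality [13], the weak Harnack inequality [11], and a truncation argument from potential theory, as used by Kilpeläinen and Malý [14]. A related observation for smooth functions is due to Savaré [20]: taking the positive part preserves second derivatives in the sense of measures. To pass to the control problem we use a primal-dual gap identity of a kind familiar from a posteriori analysis, see Repin [19].

Section 2 provides the properties of the adjoint equation that replace regularity. Section 3 describes the discretization and states the results. The approximation and quadrature estimates are derived in Section 4, and the results are proved in Section 5. Section 6 gives an example with a matching lower bound.

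We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $s_\pm:=\max(\pm s,0)$. In Sections 1–5, the generic constant $c$ depends only on $d$, on $d_\Omega:=\operatorname{diam}\Omega$, and on the numbers $m_0,m_1$ in (2.1).

## 2. Regularity

We assume that the coefficients are measurable, that the distribution $\operatorname{div}\beta$ belongs to $L^\infty(\Omega)$, and that there are $0<m_0\le m_1$ such that, a.e. in $\Omega$ and for all $\xi\in\mathbb R^d$,

$$
\begin{gathered}
A\xi\cdot\xi\ge m_0|\xi|^2,\qquad |A\xi|\le m_1|\xi|,\\
|\beta|+|\operatorname{div}\beta|+|\gamma|\le m_1,\qquad \gamma-\tfrac12\operatorname{div}\beta\ge0 .
\end{gathered}\tag{2.1}
$$

Symmetry of $A$ is not needed. The form

$$\mathfrak a(y,v):=\int_\Omega\big(A\nabla y\cdot\nabla v+(\beta\cdot\nabla y)v+\gamma yv\big)\,dx$$

is bounded on $H_0^1(\Omega)$ and satisfies $\mathfrak a(v,v)\ge m_0\|\nabla v\|^2$. Hence the equations $\mathfrak a(Sf,v)=(f,v)=\mathfrak a(v,S^*f)$, $v\in H^1_0(\Omega)$, define $Sf,S^*f\in H_0^1(\Omega)$, and

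$$\|Sf\|_{H^1(\Omega)}+\|S^*f\|_{H^1(\Omega)}\le c\|f\|. \tag{2.2}$$

We extend $A$ by $m_0I$ outside $\Omega$. Functions in $H_0^1(\Omega)$ and $L^2(\Omega)$ are extended by zero. For an open ball $D$, $w\in H^1(D)$ and $v\in H_0^1(D)$, put

$$[w,v]:=\int_D A\nabla v\cdot\nabla w\,dx .$$

We call $w$ a *supersolution* in $D$ if $[w,v]\ge0$ for all nonnegative $v\in H_0^1(D)$. It suffices to check this for nonnegative $v\in C_c^\infty(D)$. A supersolution $w\in H_0^1(D)$ is nonnegative, as testing with $w_-$ shows.

We use the weak Harnack inequality [11, Theorem 8.18] in the following form. Let $D$ be a ball of radius $r$, and let $4D$ be the concentric ball of radius $4r$. Every nonnegative supersolution $w$ in $4D$ satisfies

$$\int_Dw\,dx\le c\,r^d\operatorname*{ess\,inf}_Dw. \tag{2.3}$$

The next fact is well known. We include the short proof.

**Lemma 2.1.** *If $s_1$ and $s_2$ are supersolutions in a ball $D$, then so is $\min(s_1,s_2)$.*

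*Proof.* Let $0\le v\in C_c^\infty(D)$ and $\theta_n:=\min(n(s_1-s_2)_+,1)$. Since $A\nabla\theta_n\cdot\nabla(s_1-s_2)\ge0$,

$$0\le[s_1,(1-\theta_n)v]+[s_2,\theta_nv]\le\int_DA\nabla v\cdot\big((1-\theta_n)\nabla s_1+\theta_n\nabla s_2\big)\,dx .$$

The right hand side tends to $[\min(s_1,s_2),v]$ as $n\to\infty$. ∎

Fix $x_*\in\Omega$, and let $B$ be the ball with center $x_*$ and radius $13d_\Omega$. The following decomposition holds across $\partial\Omega$. This is why no boundary regularity will be needed.

**Lemma 2.2.** *Let $f\in L^2(\Omega)$ and $q=S^*f$. There are supersolutions $s_1,s_2\in H_0^1(B)$ in $B$ with*

$$q=s_1-s_2\ \text{ in }B,\qquad \|\nabla s_1\|_{L^2(B)}+\|\nabla s_2\|_{L^2(B)}\le c\|f\| .$$

*If $d\le3$, then also $\|q\|_{L^\infty(\Omega)}\le c\|f\|$.*

*Proof.* Integration by parts in the convection term gives

$$[q,v]=(g,v)\quad\forall v\in H_0^1(\Omega),\qquad g:=f+\beta\cdot\nabla q+(\operatorname{div}\beta-\gamma)q .$$

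By (2.2), $\|g\|\le c\|f\|$. Let $0\le v\in C_c^\infty(B)$ and $\theta_n:=\min(nq_+,1)$. Then $\theta_nv\in H_0^1(\Omega)$ and $A\nabla\theta_n\cdot\nabla q\ge0$. Therefore

$$\int_\Omega\theta_nA\nabla v\cdot\nabla q\,dx\le[q,\theta_nv]\le(|g|,v).$$

In the limit we get $[q_+,v]\le(|g|,v)$. The same argument for $-q$ gives $[q_-,v]\le(|g|,v)$.

Let $W\in H_0^1(B)$ solve $[W,v]=(|g|,v)$ for all $v\in H_0^1(B)$. Then $\|\nabla W\|_{L^2(B)}\le c\|f\|$, and the functions

$$s_1:=W-q_-,\qquad s_2:=W-q_+$$

have the stated properties. They are nonnegative, so $|q|\le W$. For $d\le3$ we have $2>d/2$, and the standard bound [11, Theorem 8.16] yields $\|W\|_{L^\infty(B)}\le c\|g\|$. ∎

We also recall the optimality condition. Problem (1.1) is strictly convex and has a unique solution. With $\bar y:=S\bar u$ and $\bar p:=S^*(\bar y-y_d)$, it is characterized by $(\bar p+\nu\bar u,u-\bar u)\ge0$ for all $u\in U_{\rm ad}$, that is, by

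$$\bar u=\Pi(-\bar p/\nu). \tag{2.4}$$

**Remark 2.3.** By (2.4), every $p\in H_0^1(\Omega)$ with $L^*p\in L^2(\Omega)$ is the optimal adjoint state for

$$y_d=S\,\Pi(-p/\nu)-L^*p .$$

Take $\beta=0$, $\gamma=0$ and $A=\alpha(x_1)I$, with any measurable $\alpha:\mathbb R\to[1,2]$. Let $X'=1/\alpha$ and $p(x)=\psi(X(x_1),x_2,\dots,x_d)$. Choose $\psi$ smooth and such that $p$ has compact support in $\Omega$ and equals $X(x_1)$ on some ball. Then $L^*p$ is bounded, while $\partial_1p=1/\alpha$ on that ball. Thus $\nabla\bar p$ need not have bounded variation or belong to any $H^s$ with $s>0$, even locally.

## 3. Discretization and superconvergence results

Let $0<h\le d_\Omega$. Let $\mathcal T_h$ be a finite family of disjoint measurable subsets of $\Omega$ of positive measure which cover $\Omega$ up to a null set. The only further requirement is

$$\operatorname{diam}T\le h\qquad\text{for all }T\in\mathcal T_h. \tag{3.1}$$

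Let $U_h$ be the space of functions that are constant on each cell $T$, and put $U_h^{\rm ad}:=U_h\cap U_{\rm ad}$. The $L^2$-projection onto $U_h$, which takes cell averages, is denoted by $Q_h$.

Let $V_h$ be any closed subspace of $H_0^1(\Omega)$. It need not be related to $\mathcal T_h$. Define $S_hf,S_h^*f\in V_h$ by

$$\mathfrak a(S_hf,v_h)=(f,v_h)=\mathfrak a(v_h,S_h^*f)\qquad\forall v_h\in V_h .$$

These operators are adjoint to each other in $L^2(\Omega)$ and satisfy (2.2). We set

$$\varepsilon_h:=\|S-S_h\|_{L^2(\Omega)\to L^2(\Omega)}=\|S^*-S_h^*\|_{L^2(\Omega)\to L^2(\Omega)} .$$

The discrete problem reads

$$\min_{u_h\in U_h^{\rm ad}}J_h(u_h),\qquad J_h(u_h):=\frac12\|S_hu_h-y_d\|^2+\frac\nu2\|u_h\|^2. \tag{3.2}$$

Its unique solution $\bar u_h$, with $\bar y_h:=S_h\bar u_h$ and $\bar p_h:=S_h^*(\bar y_h-y_d)$, is characterized by

$$\bar u_h=\Pi(-Q_h\bar p_h/\nu). \tag{3.3}$$

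In [2, 17], $\bar u_h$ is compared with the values of $\bar u$ at the centroids. Point values are unsuitable here, and we use instead

$$u_h^*:=\Pi(-Q_h\bar p/\nu).$$

Let $u_0$ be the constant function with value $\Pi0$. It is the admissible control of least norm. The size of the data is measured by

$$M:=\|y_d\|+\|u_0\|\le\|y_d\|+\|\bar u\|,$$

and all estimates are expressed through

$$\delta:=\min\Big\{\frac{h^2M}{\nu},\ h\sqrt{(b-a)M}\Big\}+\big(1+\nu^{-1/2}\big)\varepsilon_hM. \tag{3.4}$$

The following results hold for all $\nu>0$. Their proofs are given in Section 5.

**Theorem 3.1.** *Assume (2.1) and (3.1). Then*

$$\sqrt\nu\,\|\bar u_h-u_h^*\|+\|\bar y-S\bar u_h\|\le c\,\delta .$$

**Corollary 3.2.** *Assume (2.1) and (3.1). Then*

$$\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|\le c\,\delta .$$

The main result concerns the post-processed control (1.3).

**Theorem 3.3.** *Assume (2.1) and (3.1). Then*

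$$\|\bar u-\tilde u_h\|\le c\,\nu^{-1/2}\delta. \tag{3.5}$$

*In particular, (1.5) holds for $\nu\le1$. If $d\le3$, then moreover*

$$\nu\|\bar u-\tilde u_h\|_{L^\infty(\Omega)}\le c\,\delta+\|(S^*-S_h^*)(\bar y_h-y_d)\|_{L^\infty(\Omega)}. \tag{3.6}$$

The choice $V_h=H_0^1(\Omega)$ isolates the effect of the control discretization. For fixed $\nu$ it is of order $h^2$ in $L^2(\Omega)$, and for $d\le3$ also in $L^\infty(\Omega)$. In $L^2(\Omega)$, the same order can always be reached with $O(h^{-d})$ unknowns.

**Corollary 3.4.** *Assume (2.1). For every $h\in(0,d_\Omega]$ there are a partition $\mathcal T_h$ and a space $V_h$, independent of $y_d,a,b,\nu$, such that $\dim U_h+\dim V_h\le ch^{-d}$ and, for all $\nu\le1$,*

$$\|\bar u-\tilde u_h\|\le c\,\nu^{-3/2}h^2M .$$

**Remark 3.5.** The space in Corollary 3.4 is adapted to $L$. Some adaptation is necessary, since standard finite elements can converge arbitrarily slowly for rough coefficients [4]. Our proof uses a space with global basis functions, but localized spaces are available.

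Let $L=-\operatorname{div}(A\nabla\,\cdot)$ with symmetric $A$ on a convex polygon or polyhedron. Then there are spaces of dimension $O(h^{-d})$, with basis functions supported on patches of diameter $O(h|\log h|)$, for which $\|\nabla(S-S_h)f\|\le Ch\|f\|$; see [16, 18] and [7, Theorem 3.5]. By (4.3) below, they satisfy $\varepsilon_h\le Ch^2$. Hence, for problem (1.1), the single step (1.3) raises the order of the method of [7] from one to two.

**Remark 3.6.** In the setting of [2], linear elements on meshes with grading parameter $\mu<\lambda$ satisfy $\varepsilon_h\le Ch^2$ by [2, Lemma 4.2]. Thus (1.4) follows from Theorem 3.3, without the hypothesis on the active set and with $L^2$-norms of the data. If $R_h$ denotes evaluation at the centroids, then [2, Lemmas 2.2 and 4.3] give

$$\nu\|R_h\bar u-u_h^*\|\le\|R_h\bar p-Q_h\bar p\|\le Ch^2M .$$

So Theorem 3.1 likewise contains [2, Theorem 3.2].

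## 4. Results from approximation and potential theory

We first group the cells. Choose a maximal set of points $x_j\in\Omega$ with mutual distances at least $h$, and let $B_j$ be the ball with center $x_j$ and radius $2h$. By maximality and (3.1), each cell lies in some $B_j$. Assign each cell to one such index, and let $\omega_j\subset B_j$ be the union of the cells assigned to $j$. The balls $4B_j$ are contained in $B$, and no point belongs to more than $17^d$ of them.

**Lemma 4.1.** *Let $v\in H^1(\mathbb R^d)$, and let $v_j$ be its mean value over $B_j$. Then*

$$\|v-Q_hv\|^2\le\sum_j\|v-v_j\|_{L^2(\omega_j)}^2\le ch^2\|\nabla v\|_{L^2(\mathbb R^d)}^2. \tag{4.1}$$

*Moreover,*

$$\varepsilon_h\le ch^2\qquad\text{if }V_h\supset SU_h+S^*U_h. \tag{4.2}$$

*Proof.* The function equal to $v_j$ on $\omega_j$ belongs to $U_h$, which gives the first inequality in (4.1). The second follows from the Poincaré inequality on the balls $B_j$ and their bounded overlap.

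The argument for (4.2) is standard in numerical homogenization [16, 18]. For $v:=S(f-Q_hf)$ we have

$$m_0\|\nabla v\|^2\le(f-Q_hf,v)=(f,v-Q_hv)\le ch\|f\|\,\|\nabla v\| .$$

Since $SQ_hf\in V_h$, Céa's lemma gives $\|\nabla(S-S_h)f\|\le ch\|f\|$. The same holds for $S^*$. Now use Galerkin orthogonality in the form

$$((S-S_h)f,g)=\mathfrak a\big((S-S_h)f,(S^*-S_h^*)g\big),\qquad f,g\in L^2(\Omega). \tag{4.3}$$

This proves (4.2). ∎

The next lemma takes the place of the Bramble–Hilbert lemma. It says that if two supersolutions cross substantially in a ball, then their minimum has a correspondingly large residual nearby.

**Lemma 4.2.** *Let $D$ be a ball of radius $r$, let $s_1,s_2$ be supersolutions in $4D$, and let $m:=\min(s_1,s_2)$. There is a function $\zeta\in H_0^1(4D)$ with $0\le\zeta\le1$ such that*

$$\min\Big\{\int_D(s_1-s_2)_+\,dx,\ \int_D(s_1-s_2)_-\,dx\Big\}\le c\,r^2\,[m,\zeta]. \tag{4.4}$$

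*Proof.* Let $w\in H_0^1(4D)$ solve

$$[w,v]=[m,v]\qquad\forall v\in H_0^1(4D).$$

By Lemma 2.1, $w$ is a supersolution, and hence $w\ge0$. Put $w_i:=s_i-m+w$ for $i=1,2$. Then $[w_i,v]=[s_i,v]$ for all $v\in H_0^1(4D)$, so $w_1$ and $w_2$ are supersolutions. Furthermore,

$$w_1\ge(s_1-s_2)_+,\qquad w_2\ge(s_1-s_2)_-,\qquad\min(w_1,w_2)=w .$$

Let

$$\kappa:=\operatorname*{ess\,inf}_Dw=\min_{i=1,2}\operatorname*{ess\,inf}_Dw_i .$$

Applying (2.3) to $w_1$ and $w_2$ shows that the left hand side of (4.4) is at most $cr^d\kappa$.

If $\kappa=0$, take $\zeta=0$. Otherwise take $\zeta:=\min(w/\kappa,1)$, which equals $1$ a.e. in $D$. The Friedrichs inequality on $4D$ yields

$$|D|\le\|\zeta\|_{L^2(4D)}^2\le cr^2[\zeta,\zeta]=\frac{cr^2}{\kappa}[w,\zeta]=\frac{cr^2}{\kappa}[m,\zeta].$$

Thus $r^d\kappa\le cr^2[m,\zeta]$. ∎

We can now prove the quadrature estimate on which all results rest.

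**Lemma 4.3.** *Let $f\in L^2(\Omega)$, $q=S^*f$ and $t\in\mathbb R$. The function*

$$\rho_t:=(q-t)_+-(Q_hq-t)_+\qquad\text{on }\Omega$$

*satisfies $Q_h\rho_t\ge0$ and*

$$\int_\Omega\rho_t\,dx\le ch^2\|f\|, \tag{4.5}$$

$$|(\rho_t,v)|\le ch^2\|f\|\,\|\nabla v\|\qquad\forall v\in H_0^1(\Omega). \tag{4.6}$$

*The constants are independent of $t$.*

*Proof.* For a cell $T$ put $I_\pm:=\int_T(q-t)_\pm\,dx$. Then

$$\int_T\rho_t\,dx=I_+-(I_+-I_-)_+=\min(I_+,I_-)\ge0. \tag{4.7}$$

Take $s_1,s_2$ from Lemma 2.2. The function $s_2+t$ is a supersolution too, and $q-t=s_1-(s_2+t)$ in $B$. By Lemma 2.1, $m:=\min(s_1,s_2+t)$ is a supersolution in $B$, and

$$\|\nabla m\|_{L^2(B)}\le\|\nabla s_1\|_{L^2(B)}+\|\nabla s_2\|_{L^2(B)}\le c\|f\|. \tag{4.8}$$

Sum (4.7) over the cells in $\omega_j$ and apply Lemma 4.2 with $D=B_j$. This gives functions $\zeta_j\in H_0^1(4B_j)$ with $0\le\zeta_j\le1$ and

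$$0\le\int_{\omega_j}\rho_t\,dx\le\min_\pm\int_{B_j}(q-t)_\pm\,dx\le ch^2[m,\zeta_j]. \tag{4.9}$$

Now let $v\in H^1(\mathbb R^d)$ vanish for $|x-x_*|\ge2d_\Omega$, and let $v_j$ be its mean value over $B_j$. We split

$$(\rho_t,v)=\sum_j\int_{\omega_j}\rho_t\,(v-v_j)\,dx+\sum_jv_j\int_{\omega_j}\rho_t\,dx. \tag{4.10}$$

Since $|\rho_t|\le|q-Q_hq|$, we get $\|\rho_t\|\le ch\|f\|$ from (4.1) and (2.2). Using (4.1) again, we bound the first sum in absolute value by $ch^2\|f\|\,\|\nabla v\|_{L^2(\mathbb R^d)}$.

For the second sum, consider the convolution

$$V(x):=h^{-d}\int_{|x'-x|<10h}|v(x')|\,dx' .$$

It vanishes for $|x-x_*|\ge12d_\Omega$. Hence $V\in H_0^1(B)$, and $\|\nabla V\|_{L^2(B)}\le c\|\nabla v\|_{L^2(\mathbb R^d)}$. For $x\in4B_j$, the ball of integration contains $B_j$, so $|v_j|\le cV(x)$. The bounded overlap of the balls $4B_j$ therefore gives

$$\sum_j|v_j|\,\zeta_j\le cV\quad\text{a.e. in }B .$$

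Both sides belong to $H_0^1(B)$, and $m$ is a supersolution in $B$. With (4.9) and (4.8) we conclude

$$\Big|\sum_jv_j\int_{\omega_j}\rho_t\,dx\Big|\le ch^2\Big[m,\sum_j|v_j|\zeta_j\Big]\le ch^2[m,V]\le ch^2\|f\|\,\|\nabla v\|_{L^2(\mathbb R^d)} .$$

Thus $|(\rho_t,v)|\le ch^2\|f\|\,\|\nabla v\|_{L^2(\mathbb R^d)}$ for all such $v$, which includes (4.6). The choice $v(x)=\min\{1,(2-|x-x_*|/d_\Omega)_+\}$ equals $1$ on $\Omega$ and gives (4.5). ∎

**Remark 4.4.** The differential equation cannot be replaced by a bound on $\nabla q$. On a grid of cubes of side $k$, the function $q=k\sin(2\pi x_1/k)$ is Lipschitz continuous uniformly in $k$, but $\int\rho_0\,dx$ is of exact order $k$.

To apply Lemma 4.3 to the control problem, define

$$\Phi(s):=\max_{a\le u\le b}\Big(su-\frac{u^2}2\Big).$$

The maximum is attained at $u=\Pi s$, and

$$\Phi(s)=as-\frac{a^2}2+\int_a^b(s-t)_+\,dt,\qquad\Phi'(s)=\Pi s=a+(s-a)_+-(s-b)_+. \tag{4.11}$$

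For $z\in L^2(\Omega)$ put

$$q(z):=-\frac1\nu S^*z,\qquad E(z):=\nu\int_\Omega\big(\Phi(q(z))-\Phi(Q_hq(z))\big)\,dx .$$

**Corollary 4.5.** *For all $z,z_0,z_1\in L^2(\Omega)$,*

$$0\le E(z)\le c\,(b-a)\,h^2\|z\|, \tag{4.12}$$

$$|E(z_1)-E(z_0)|\le c\,\frac{h^2}{\nu}\max(\|z_0\|,\|z_1\|)\,\|z_1-z_0\|. \tag{4.13}$$

*Proof.* Apply Lemma 4.3 with $f=-z/\nu$. Since $Q_h$ preserves integrals, (4.11) gives

$$E(z)=\nu\int_a^b\!\int_\Omega\rho_t\,dx\,dt,\qquad\Pi q(z)-\Pi Q_hq(z)=\rho_a-\rho_b .$$

The first identity, (4.5) and (4.7) prove (4.12). For $z_\tau:=z_0+\tau(z_1-z_0)$, $0\le\tau\le1$, we have

$$\frac{d}{d\tau}E(z_\tau)=-\big(\Pi q(z_\tau)-\Pi Q_hq(z_\tau),\,S^*(z_1-z_0)\big),$$

where we used $\Pi Q_hq(z_\tau)\in U_h$. The second identity, (4.6) and (2.2) now give (4.13). ∎

## 5. Superconvergence properties

We abbreviate

$$\bar z:=\bar y-y_d,\qquad\bar z_h:=\bar y_h-y_d,\qquad\hat u_h:=\Pi q(\bar z_h).$$

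The inequality $J_h(\bar u_h)\le J_h(u_0)$ gives

$$\|\bar z_h\|^2+\nu\big(\|\bar u_h\|^2-\|u_0\|^2\big)\le\|S_hu_0-y_d\|^2\le cM^2 .$$

Both terms on the left are nonnegative. The same argument applies to $J$, so

$$\|\bar z\|+\|\bar z_h\|\le cM,\qquad\|\bar u_h\|\le c\,(1+\nu^{-1/2})M. \tag{5.1}$$

The following inequality reduces the error analysis to Corollary 4.5.

**Lemma 5.1.** *We have*

$$
\begin{aligned}
&\|\bar y-\bar y_h\|^2+\nu\|\bar u-\hat u_h\|^2+\|\bar y-S\bar u_h\|^2+\nu\|\bar u_h-u_h^*\|^2\\
&\qquad\le\|(S-S_h)\bar u_h\|^2+\frac1\nu\|(S^*-S_h^*)\bar z_h\|^2+2\big(E(\bar z_h)-E(\bar z)\big).
\end{aligned}\tag{5.2}
$$

*Proof.* Let $F(s,u):=\Phi(s)-su+u^2/2$. For $s,t\in\mathbb R$ and $u\in[a,b]$,

$$F(s,u)\ge\tfrac12(u-\Pi s)^2,\qquad F(s,\Pi t)\le\tfrac12(s-t)^2. \tag{5.3}$$

The first inequality holds because $F(s,\cdot)$ has second derivative $1$ and attains its minimum $0$ over $[a,b]$ at $\Pi s$. The second holds because $F(s,\Pi t)=\Phi(s)-\Phi(t)-\Phi'(t)(s-t)$ and $\Phi'$ has Lipschitz constant $1$.

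Define the gap functionals

$$
\begin{aligned}
G(z,u)&:=\tfrac12\|Su-y_d-z\|^2+\nu\int_\Omega F(q(z),u)\,dx,\\
G_h(z,u)&:=\tfrac12\|Su-y_d-z\|^2+\nu\int_\Omega F(Q_hq(z),u)\,dx .
\end{aligned}
$$

When $G$ is expanded, the mixed terms $-(Su,z)$ and $-\nu(q(z),u)=(S^*z,u)$ cancel. Hence $G(z,u)$ is the sum of $J(u)$ and a function of $z$ alone. Moreover, $G_h(z,u)=G(z,u)-E(z)$ for $u\in U_h$. These two facts imply

$$G(\bar z_h,\bar u)+G_h(\bar z,\bar u_h)=G(\bar z,\bar u)+G_h(\bar z_h,\bar u_h)+E(\bar z_h)-E(\bar z). \tag{5.4}$$

By the first inequality in (5.3),

$$
\begin{aligned}
2G(\bar z_h,\bar u)&\ge\|\bar y-\bar y_h\|^2+\nu\|\bar u-\hat u_h\|^2,\\
2G_h(\bar z,\bar u_h)&\ge\|S\bar u_h-\bar y\|^2+\nu\|\bar u_h-u_h^*\|^2 .
\end{aligned}
$$

By (2.4), $G(\bar z,\bar u)=0$. Finally, (3.3) and the second inequality in (5.3) give

$$2G_h(\bar z_h,\bar u_h)\le\|(S-S_h)\bar u_h\|^2+\frac1\nu\|Q_h(S^*-S_h^*)\bar z_h\|^2 .$$

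Inserting these relations into (5.4) proves (5.2). ∎

*Proof of Theorem 3.1.* By (5.1), the first two terms on the right of (5.2) are at most $c\delta^2$. We have $\bar z_h-\bar z=\bar y_h-\bar y$. Corollary 4.5, (5.1) and Young's inequality therefore give the two bounds

$$
\begin{aligned}
2\big(E(\bar z_h)-E(\bar z)\big)&\le c\,(b-a)h^2M,\\
2\big(E(\bar z_h)-E(\bar z)\big)&\le\tfrac12\|\bar y-\bar y_h\|^2+c\Big(\frac{h^2M}{\nu}\Big)^2 .
\end{aligned}
$$

We use the one that corresponds to the minimum in (3.4) and obtain

$$\|\bar y-\bar y_h\|^2+\nu\|\bar u-\hat u_h\|^2+\|\bar y-S\bar u_h\|^2+\nu\|\bar u_h-u_h^*\|^2\le c\,\delta^2. \tag{5.5}$$

This contains the assertion. ∎

*Proof of Corollary 3.2.* The estimate for the state is part of (5.5). For the adjoint state, write

$$\bar p-\bar p_h=S^*(\bar y-\bar y_h)+(S^*-S_h^*)\bar z_h. \tag{5.6}$$

By (2.2) and (5.1), its norm is at most $c\delta+c\varepsilon_hM\le c\delta$. ∎

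*Proof of Theorem 3.3.* Since $\Pi$ has Lipschitz constant $1$,

$$\|\hat u_h-\tilde u_h\|\le\nu^{-1}\|(S^*-S_h^*)\bar z_h\|\le c\,\nu^{-1}\varepsilon_hM\le c\,\nu^{-1/2}\delta .$$

Together with (5.5), this proves (3.5). For (3.6), use the pointwise inequality $\nu|\bar u-\tilde u_h|\le|\bar p-\bar p_h|$ and the splitting (5.6). If $d\le3$, Lemma 2.2 and (5.5) give $\|S^*(\bar y-\bar y_h)\|_{L^\infty(\Omega)}\le c\delta$. ∎

*Proof of Corollary 3.4.* Let $\mathcal T_h$ consist of the nonempty intersections of $\Omega$ with the open cubes of a grid of side $h/\sqrt d$. There are at most $ch^{-d}$ of them. Put $V_h:=SU_h+S^*U_h$, so that $\dim V_h\le2\dim U_h$. The estimate follows from (4.2) and (3.5). ∎

## 6. An example

We show that the terms $h^2/\nu$ in Corollary 3.2 and $h^2/\nu^{3/2}$ in Theorem 3.3 are already attained for smooth coefficients and uniform meshes.

Let $\Omega=(-2,2)^2$, $L=-\Delta$, $a=1$ and $b=3$. Divide $\Omega$ into squares of side $k=2^{-n}$ and cut each along parallel diagonals, so that $h=\sqrt2\,k$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Since $\Omega$ is convex, $S=S^*$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$, and $\varepsilon_h\le ch^2$.

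Fix $\psi\in C_c^\infty(\Omega)$ such that

- $\psi(x)=x_1$ on $R:=(-\frac12,\frac12)^2$;
- $D:=\{\psi>0\}$ is a smooth domain, and $\nabla\psi\ne0$ on $\partial D$.

For instance, take a smooth concave function that equals $x_1$ for $|x|\le1$ and is negative for $|x|\ge\frac32$. Multiply it by a nonnegative cut-off function that equals $1$ for $|x|\le\frac32$.

Set $y_d:=S\,\Pi(\psi/\nu)-\Delta\psi$. By Remark 2.3,

$$\bar p=-\psi,\qquad\bar u=\Pi(\psi/\nu).$$

The function $y_d$ is independent of $h$ and bounded uniformly in $\nu$. Hence $M$ is bounded as well. In this section, $c$ and $c'$ denote positive constants that may depend on $\psi$, but not on $h$ or $\nu$.

**Theorem 6.1.** *There are $\theta,c_0>0$ with the following property. If $\nu=2^{-i}/3\le\theta$ with $i\in\mathbb N$, and $k=2^{-n}\le\theta\nu$, then*

$$\|\bar y-\bar y_h\|\ge c_0\frac{h^2}{\nu},\qquad\|\bar u-\tilde u_h\|\ge c_0\frac{h^2}{\nu^{3/2}} .$$

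*Proof.* The number $\theta\le\frac18$ will be decreased finitely many times. The constants below do not depend on it. Put

$$\sigma:=k^2/\nu\le\theta^2\nu,\qquad Y:=\|\bar y-\bar y_h\|,\qquad e:=S^*(\bar y-\bar y_h),$$

and

$$\bar q:=\psi/\nu,\qquad\hat q:=q(\bar z_h)=\bar q+e/\nu,\qquad q_h:=-\bar p_h/\nu .$$

Corollary 3.2, the embedding $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$ and (5.1) give

$$\|\nabla e\|+\|e\|_{C^{0,1/2}(\bar\Omega)}\le cY\le c\sigma,\qquad\|\hat q-q_h\|\le c\sigma. \tag{6.1}$$

For small $\theta$, we have $|e|/\nu\le\frac14$, and $\bar q$ oscillates by at most $\frac14$ on each triangle.

*Step 1: splitting the control error.* Let $N$ be the union of the triangles that meet $\{\frac12\le\bar q\le\frac72\}$. Then $N\subset\{0<\psi\le4\nu\}$. Thus $N$ lies within distance $c\nu$ of $\partial D$, and

$$|N|\le c\nu,\qquad\|\nabla\bar u\|\le c\nu^{-1/2}.$$

Let $K:=\|e\|_{L^\infty(N)}\le cY$ and $u_h^\circ:=\Pi Q_h\hat q$. We write $\bar u-\bar u_h=g_1+g_2+g_3+g_4$ with

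$$g_1:=\bar u-Q_h\bar u,\quad g_2:=Q_h\bar u-u_h^*,\quad g_3:=u_h^*-u_h^\circ,\quad g_4:=u_h^\circ-\bar u_h .$$

By (4.1), for $v\in H_0^1(\Omega)$,

$$|(g_1,v)|=|(g_1,v-Q_hv)|\le ck^2\nu^{-1/2}\|\nabla v\|=c\sigma\sqrt\nu\,\|\nabla v\|. \tag{6.2}$$

Here (4.1) was applied to $v$ and to $\bar u-1\in H_0^1(\Omega)$.

On a triangle outside $N$, either $\bar q<\frac12$ throughout or $\bar q>\frac72$ throughout. Hence $g_2=g_3=0$ there, and $Q_h\hat q$ has distance at least $\frac14$ from $[1,3]$. Consequently $g_4$ vanishes on such a triangle unless $|Q_h(\hat q-q_h)|\ge\frac14$. This shows $|g_4|\le4|Q_h(\hat q-q_h)|^2$ outside $N$, while $|g_4|\le|Q_h(\hat q-q_h)|$ holds everywhere.

With $\rho_t$ from Lemma 4.3 for $q=\bar q$, we have $g_2=Q_h\rho_1-Q_h\rho_3$. That lemma and (6.1) now give

$$
\begin{gathered}
\|g_2\|_{L^1(\Omega)}\le c\sigma,\qquad\|g_3\|_{L^1(\Omega)}\le|N|K/\nu\le cK,\\
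\|g_4\|_{L^1(\Omega)}\le c|N|^{1/2}\sigma+c\sigma^2\le c\sigma\sqrt\nu .
\end{gathered}\tag{6.3}
$$

*Step 2: the state.* On $R$ we have $\bar q=x_1/\nu$. The line $x_1=3\nu$ is a grid line, so $Q_h\rho_3=0$ on $R$ by (4.7). Hence $g_2=Q_h\rho_1\ge0$ on $R$.

The line $x_1=\nu$ cuts one column of squares at the relative position $\frac13$ or $\frac23$. The centroids of the two triangles of a square have the relative abscissae $\frac13$ and $\frac23$. The integral of $\rho_1$ over a cut square is therefore

$$\Big(\frac29-\frac16\Big)\frac{k^3}{\nu}\qquad\text{or}\qquad\Big(\frac1{18}-0\Big)\frac{k^3}{\nu},$$

which is $k^3/(18\nu)$ in both cases.

Fix $0\le\phi\in C_c^\infty(R)$ with $\phi=1$ on $(-\frac14,\frac14)^2$. This smaller square contains $1/(2k)$ cut squares, so $(g_2,\phi)\ge\sigma/36$. On the other hand,

$$|(\bar u-\bar u_h,\phi)|=|(\bar y-S\bar u_h,\Delta\phi)|\le c(Y+k^2)=c(Y+\sigma\nu).$$

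With (6.2) and (6.3) we obtain $\sigma/36\le cY+c\sigma\sqrt\nu$. For small $\theta$ this gives $Y\ge c'\sigma$, the first assertion.

*Step 3: the control.* We have

$$Y^2=(e,\bar u-\bar u_h)+\big(\bar y-\bar y_h,(S-S_h)\bar u_h\big).$$

The last term is at most $c\sigma^2\nu$. Since $g_2$ and $g_3$ vanish outside $N$, the estimates (6.1)–(6.3) yield

$$c'\sigma^2\le Y^2\le cK\sigma+c\sigma^2\sqrt\nu .$$

Hence $K\ge c'\sigma$ for small $\theta$.

By the Hölder bound in (6.1), $|e|\ge c'\sigma$ on a disc of fixed radius centered at a point of $\bar N$. For small $\theta$, this disc contains a disc of half that radius centered on $\partial D$. Since $\nabla\psi\ne0$ on $\partial D$, the intersection $I$ of the smaller disc with $\{\frac32\nu<\psi<\frac52\nu\}$ has measure at least $c'\nu$, again for small $\theta$.

On $I$, both $\bar q$ and $\hat q$ take values in $[1,3]$, so $|\bar u-\hat u_h|=|e|/\nu$ there. Therefore

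$$\|\bar u-\tilde u_h\|\ge\|\bar u-\hat u_h\|_{L^2(I)}-\|\hat q-q_h\|\ge c'\sigma\nu^{-1/2}-c\sigma .$$

A last reduction of $\theta$ gives the second assertion. ∎

## References

[1] T. Apel, A. Rösch, and D. Sirch, *$L^\infty$-error estimates on graded meshes with application to optimal control*, SIAM J. Control Optim., 48 (2009), pp. 1771–1796.

[2] T. Apel, A. Rösch, and G. Winkler, *Optimal control in nonconvex domains: a priori discretization error estimates*, RICAM Report 2005-17; Calcolo, 44 (2007), pp. 137–158. Statement numbers refer to the report.

[3] T. Apel and G. Winkler, *Optimal control under reduced regularity*, Appl. Numer. Math., 59 (2009), pp. 2050–2064.

[4] I. Babuška and J. E. Osborn, *Can a finite element method perform arbitrarily badly?*, Math. Comp., 69 (2000), pp. 443–462.

[5] N. Behringer, D. Meidner, and B. Vexler, *Finite element error estimates for optimal control problems with pointwise tracking*, arXiv:1802.02918.

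[6] S. C. Brenner, J. C. Garay, and L.-Y. Sung, *A multiscale finite element method for an elliptic distributed optimal control problem with rough coefficients and control constraints*, J. Sci. Comput., 100 (2024).

[7] Y. Chen, J. Zeng, X. Liu, and L. Zhang, *Optimal control for multiscale elliptic equations with rough coefficients*, arXiv:1901.10624.

[8] J. Droniou, N. Nataraj, and D. Shylaja, *The gradient discretisation method for optimal control problems, with super-convergence for non-conforming finite elements and mixed-hybrid mimetic finite differences*, arXiv:1608.01726.

[9] R. Falk, *Approximation of a class of optimal control problems with order of convergence estimates*, J. Math. Anal. Appl., 44 (1973), pp. 28–47.

[10] T. Geveci, *On the approximation of the solution of an optimal control problem governed by an elliptic equation*, RAIRO Anal. Numér., 13 (1979), pp. 313–328.

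[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Classics in Mathematics, Springer, Berlin, 2001.

[12] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[13] T. Kato, *Schrödinger operators with singular potentials*, Israel J. Math., 13 (1972), pp. 135–148.

[14] T. Kilpeläinen and J. Malý, *Degenerate elliptic equations with measure data and nonlinear potentials*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 19 (1992), pp. 591–613.

[15] R. Li, H. Liu, and J. Yin, *A reconstructed discontinuous approximation for distributed elliptic control problems*, arXiv:2512.08353.

[16] A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp., 83 (2014), pp. 2583–2603.

[17] C. Meyer and A. Rösch, *Superconvergence properties of optimal control problems*, SIAM J. Control Optim., 43 (2004), pp. 970–985.

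[18] H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev., 59 (2017), pp. 99–149.

[19] S. Repin, *A posteriori error estimation for variational problems with uniformly convex functionals*, Math. Comp., 69 (2000), pp. 481–500.

[20] G. Savaré, *On the regularity of the positive part of functions*, Nonlinear Anal., 27 (1996), pp. 1055–1074.

[21] D. Wachsmuth, *Robust error estimates for regularization and discretization of bang-bang control problems*, Comput. Optim. Appl., 62 (2015), pp. 271–289.
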